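\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nor}{\mathsf{N}}

\begin{document}
\title{From Noise Laws to Regret Rates in Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With zooming dimension $d_z$, the regret of Lipschitz bandits has exponent $\frac{d_z+1}{d_z+2}$ under Gaussian noise, while $\frac{d_z}{d_z+1}$ is achievable when the noise density has a sharp edge. We determine how the optimal rate depends on the noise, and what it costs not to know the noise. Consider bounded noise whose squared Hellinger distance to its translate by $t$ is of order $|t|^\alpha$, with no constraint on its shape. Up to logarithmic factors, the minimax optimality gap is $T^{-1/\gamma}$ and the minimax regret is $T^{(1-1/\gamma)_+}$, where $\gamma=d_z+\alpha$ if the noise law is known and
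\[
\gamma=d_z+\alpha+\frac{(2-\alpha)(1-d_z)_+}{\max\{3,\ 7/2-2\alpha\}}
\]
if it is not. One algorithm attains the second rate without knowing $\alpha$ or $d_z$. We also treat bounded noise with no regularity at all. On $[0,1]^d$ with $d\ge2$, regret $\widetilde O(T\rho)$ is attainable without knowing the noise, where $T\rho^{d+2}I(\rho)\approx1$ and $I(\rho)$ is the Fisher information of the noise blurred at scale $\rho$. This rate is locally minimax at every such law.
\end{abstract}

\section{Introduction}

In noisy zeroth-order optimization, a learner maximizes an unknown Lipschitz function $f$ by choosing arms $X_1,\dots,X_T$ one at a time and observing
\[
Y_i=f(X_i)+W_i,\qquad W_i\overset{iid}{\sim}P .
\]
The classical regret rate is $T^{(d_z+1)/(d_z+2)}$, where the zooming dimension $d_z$ measures the size of the near-optimal sets \cite{KSU,BMSS}. In their study of random search, Han, Feng and Wang \cite{HFW} obtained the better rate $T^{d_z/(d_z+1)}$ when $P$ has a density bounded below on a compact interval. Their algorithm, BLiN-MOS, compares sample maxima and is tuned to that kind of noise.

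Two questions follow. Which property of $P$ decides the exponent? And can a learner benefit from this property without being told what $P$ is? The second question matters because the noise law is seldom known, and its informative features need not be at the edge of its support. They may be spread over many small pieces that have to be found from data.

This paper answers both questions. Its contributions are the following.
\begin{enumerate}
\item We find the minimax rates, up to logarithmic factors, for every zooming dimension and every noise exponent $\alpha\in(0,2]$, for known and for unknown noise (Theorems \ref{thm:upper} and \ref{thm:lower}). The two rates above correspond to $\alpha=2$ and $\alpha=1$.
\item We locate two phase transitions. If $d_z\ge1$, knowing the noise does not change the exponent. If $d_z<1$ and $\alpha<2$, it improves the optimality gap by a power of $T$, and the formula for this power changes at $\alpha=1/4$. For example, at $d_z=0$ and $\alpha=1$ the minimax regret is polylogarithmic for known noise and $\widetilde\Theta(T^{1/4})$ for unknown noise.
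\item On cubes of dimension at least two, we find the locally minimax regret at \emph{every} bounded noise law, and attain it with one algorithm (Theorem \ref{thm:every}).
\end{enumerate}
Our main algorithm also recovers the rate of \cite{HFW} with no tuning and no assumption on the scattering dimension, and it attains the classical rate under any noise law, with no moment condition (Proposition \ref{prop:edge}).

\section{Related Works}

Lipschitz bandits go back to \cite{Agrawal,Kleinberg}, and bounds in terms of the zooming dimension to \cite{KSU,BMSS}. Our elimination scheme is the narrowing scheme of \cite{FHW}. Recent work refines the dependence on $f$ \cite{PP}, and on batches and memory \cite{Feng,LH}, at the classical noise exponent. Heavy-tailed rewards are studied in \cite{Lu}. There the noise may differ between arms, whereas a common noise law is essential for us. A polynomial price for not knowing the smoothness of $f$ was found in \cite{LC,Hadiji}. The closest bandit result is that of \cite{HFW}, which is an upper bound for one family of noise laws.

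In statistics, the role of the Hellinger distance between translates is classical \cite{LeCam,IH}. Stein \cite{Stein} and Stone \cite{Stone} showed that, for regular noise, a two-sample shift or a center of symmetry is asymptotically no harder to estimate when the noise is unknown. For irregular noise, adaptive procedures are known for one-sided errors \cite{JMR}, for suitable families of candidate densities \cite{BBS}, and under symmetric log-concavity \cite{CV,WG}. Compton and Valiant \cite{CV} also show, by randomizing the fine features of a density, that adaptation can fail for symmetric unimodal laws. These works concern estimation from a given sample and do not give the exponents found here.

We borrow several tools. Smoothed Fisher information and scores estimated after smoothing appear in \cite{GLPV,GLP}. Collision statistics, data-dependent weights, and the masking of light elements by heavy ones come from distribution testing \cite{Batu,DK}. The trade-off between reference and test samples is the subject of \cite{GP}. Our change of measure is a variant of the Hellinger chain rule in \cite{FKQR}.

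\medskip\noindent\textbf{Paper Organization.} Section \ref{sec:main} states the results. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:alg} presents and analyzes the algorithms. All lemmas are proved in the Appendix.

\section{Understanding Regret via the Noise Exponent}\label{sec:main}

Let $\X$ be a compact metric space and let $f:\X\to[0,1]$ be $1$-Lipschitz. Write $\Delta_x=\max f-f(x)$. The regret is $R(T)=\sum_{i\le T}\Delta_{X_i}$. After $T$ rounds the learner also outputs a point $\hat x$, whose optimality gap is $\Delta_{\hat x}$. Let $N_r$ be the largest size of a subset of $\{x:\Delta_x\le18r\}$ with pairwise distances greater than $r$. The class of instances with zooming dimension at most $d_z$ is
\[
\F(d_z,\kappa)=\{f:\ N_r\le\kappa r^{-d_z}\text{ for all }r\in(0,1]\}.
\]
In a doubling space, the choice of the number $18$ affects only $\kappa$. Cubes carry the sup norm. A \emph{dyadic} number is an integer power of two, and all sums over scales run over dyadic numbers. The letters $c,C$ denote positive constants depending only on the fixed parameters of a statement, and $T$ is assumed large in terms of these parameters.

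For finite measures put $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ and $h_\mu(t)=H^2(\mu,\mu(\cdot-t))$. Recall that $H$ is a metric and that $H^2$ is subadditive over sums and mixtures of measures. Hence $h_\mu$ is even and $h_\mu(kt)\le k^2h_\mu(t)$ for integers $k$. For a density $p$ of total mass $|p|$,
\begin{equation}\label{eq:basic}
h_p(t)\le\min\{2|p|,\ t^2\|(\sqrt p)'\|_2^2\}.
\end{equation}

\begin{definition}
For $\alpha\in(0,2]$ and $A\ge2$, let $\cP(\alpha,A)$ be the set of laws $P$ on $[-1,1]$ such that
\[
A^{-1}|t|^\alpha\le h_P(t)\le A|t|^\alpha\qquad\text{for all }|t|\le2 .
\]
We call $\alpha$ the noise exponent of $P$.
\end{definition}

\subsection{Important Special Cases}

A bounded law with finite Fisher information has $\alpha=2$. The uniform law has $\alpha=1$. For $0<\alpha<2$, the density proportional to $(1-x^2)_+^{\alpha-1}$ has exponent $\alpha$ \cite{IH}. The definition requires no symmetry, unimodality or condition at the edge.

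\subsection{The Minimax Rates}

Define
\begin{equation}\label{eq:gamma}
\beta=\max\{3,\ 7/2-2\alpha\},\qquad \gamma=d_z+\alpha+\frac{2-\alpha}{\beta}\,(1-d_z)_+ .
\end{equation}

\begin{theorem}\label{thm:upper}
LiN-Probe (Algorithm \ref{alg:main}) takes only $\X$ and $T$ as input. For all $d_z,\kappa,\alpha,A$, all $f\in\F(d_z,\kappa)$ and all $P\in\cP(\alpha,A)$, it satisfies
\[
\E R(T)\le C\,T^{(1-1/\gamma)_+}\log^CT,\qquad \E\Delta_{\hat x}\le C\,T^{-1/\gamma}\log^CT .
\]
If $P$ is known, a variant satisfies the same bounds with $d_z+\alpha$ in place of $\gamma$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\X=[0,1]^d$, $0\le d_z\le d$ and $\alpha\in(0,2]$. Let $\kappa$ and $A$ be sufficiently large constants.
\begin{enumerate}
\item For every $P\in\cP(\alpha,A)$ and every algorithm, which may know $P$, some $f\in\F(d_z,\kappa)$ has $\E\Delta_{\hat x}\ge c\,T^{-1/(d_z+\alpha)}$.
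\item For every algorithm, which may know $d_z,\kappa,\alpha,A$, some $f\in\F(d_z,\kappa)$ and $P\in\cP(\alpha,A)$ have $\E\Delta_{\hat x}\ge c\,(T\log^5T)^{-1/\gamma}$.
\end{enumerate}
Both statements also hold with $\E R(T)/T$ in place of $\E\Delta_{\hat x}$.
\end{theorem}

Applied to a fixed number of initial rounds, Theorem \ref{thm:lower} also shows that the regret is at least a constant. So the two theorems match, up to logarithmic factors, for all $d_z$ and $\alpha$.

\subsection{Arbitrary Bounded Noise}

A general law has no noise exponent. The function $h_P$ may oscillate, so that small shifts are easy to detect while larger ones are hard. On a cube we can still identify the rate.

Let $P$ be any law on $[-1,1]$. Let $I(\sigma)=\int g'^2/g$ be the Fisher information of the density $g$ of $P*\Nor(0,\sigma^2)$, and put
\[
\rho_T=\min\{\rho\text{ dyadic}:\ T\rho^{d+2}I(\rho)\ge1\},\qquad P'=P*\Nor(0,\rho_T^2/4).
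\]
The function $I$ is nonincreasing and $(1+\sigma^2)^{-1}\le I(\sigma)\le\sigma^{-2}$. Hence $T^{-1/d}\le\rho_T\le1$.

\begin{theorem}\label{thm:every}
Let $\X=[0,1]^d$ with $d\ge2$. There is an algorithm, depending only on $d$ and $T$, such that for every law $P$ on $[-1,1]$ and every $1$-Lipschitz $f:\X\to[0,1]$,
\[
\E R(T)\le C\,T\rho_T\log^2T
\]
when the noise law is $P$ or $P'$. Conversely, when the noise law is $P'$, every algorithm, even one that knows $P'$, has $\E R(T)\ge c\,T\rho_T$ for some such $f$. The constants depend only on $d$.
\end{theorem}

This is the sense in which $T\rho_T$ is locally minimax: it cannot be beaten by any learner whose guarantee survives a perturbation of the observations as small as its own average regret. The lower bound is for $P'$, and we do not claim it for $P$ itself.

\section{Known Noise versus Unknown Noise}\label{sec:lower}

The threshold $d_z=1$ has a simple explanation. At accuracy $r$ the learner compares about $r^{-d_z}$ arms, so it can afford $r^{-d_z}$ times as many samples for learning the noise as for evaluating one arm. At resolution $r$ the noise has about $1/r$ pieces to learn. When $d_z<1$, the adversary can hide information in pieces that are sampled too rarely.

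The proof of Theorem \ref{thm:lower} starts from a reduction that allows dependent noise.

\begin{lemma}\label{lem:reduce}
Let $\X=[0,1]^d$, $d_z\le d$ and $\rho\le1/40$, and let $\kappa$ be a large constant. There are $N\ge c\rho^{-d_z}$ disjoint sets $U_k$, a function $f_0$, and $f_1,\dots,f_N\in\F(d_z,\kappa)$ with $0\le f_k-f_0\le\rho\one_{U_k}$, for which the following holds.

Let $(\Xi,W_1,\dots,W_T)$ be any random element independent of the learner's random seed. Let $\Pr_k$ be the law of the experiment under $f_k$. Let $h_{i,k}$ be the squared Hellinger distance between the conditional laws of $Y_i$ under $\Pr_0$ and $\Pr_k$, given $\Xi$, the seed and $Y_1,\dots,Y_{i-1}$. If $\E_0\sum_{i,k}h_{i,k}\le2^{-11}N$, then $N^{-1}\sum_{k\ge1}\Pr_k(\Delta_{\hat x}\ge\rho)\ge1/2$.
\end{lemma}

\subsection{A Noise Law that Is Hard to Learn}

Suppose $d_z<1$ and $\alpha<2$. For a small constant $c_0$, put
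\[
\ell=\lceil(2/\alpha)\log_2T\rceil,\quad \varepsilon=c_0\ell^{-5},\quad \rho=(\varepsilon/T)^{1/\gamma},\quad \lambda=\rho^{-(1-d_z)/\beta}.
\]
Let $u\in[\rho\lambda,2\rho\lambda)$ be dyadic and let $q=Tu^{1+\alpha}$. Since $T=\varepsilon\rho^{-d_z-\alpha}\lambda^{2-\alpha}$,
\begin{equation}\label{eq:param}
Tu^\alpha\le4\varepsilon\rho^{-d_z}\lambda^2,\qquad q\le8\varepsilon\lambda^{3-\beta}\le\frac1{32\ell}.
\end{equation}
In particular $\ell u\le1$ for large $T$. Let $\mathcal S$ be the set of dyadic numbers in $[T^{-2/\alpha},u/4]$, so $|\mathcal S|\le\ell$. These are the scales that we hide.

Fix a probability density $g$ supported on $[0,1]$, equal to a positive constant on $[1/4,3/4]$, with $\sqrt g$ smooth on $\R$. Let $g_B$ be its affine copy on an interval $B$. Fix a smooth $\phi\not\equiv0$ supported on $[0,1/8]$, with $\int\phi=0$ and $|\phi|\le1/2$. The \emph{background} is
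\[
\mu_0=\sum_{s\le1,\ s\notin\mathcal S}s^\alpha g_{[-s,-7s/8]} .
\]
Give each $s\in\mathcal S$ its own $\lfloor1/(\ell u)\rfloor$ \emph{blocks}, which are disjoint subintervals of $[0,1]$ of length $u$. Cut the middle half of a block $B$ of scale $s$ into \emph{cells} $[a,a+s)$. With independent uniform signs $\sigma_a$, put $\Phi_B(w)=\sum_a\sigma_a\phi((w-a)/s)$. Let $\zeta_s=\ell q(s/u)^\alpha\le1/32$. Independently for each block, set
\[
\mu_B=\begin{cases}T^{-1}g_B&\text{with probability }q\quad(B\text{ is a \emph{decoy}}),\\
\zeta_sT^{-1}g_B(1+\Phi_B)&\text{otherwise}\quad(B\text{ is \emph{rough}}).\end{cases}
\]
Finally let $\mu=\mu_0+\sum_B\mu_B$ and $P_\mu=\mu/|\mu|$. Note that $|\mu|\ge|\mu_0|\ge1$.

A single observation in a rough block says nothing about a shift at scale $s$, since the signs are unknown. Two observations in it could. The decoys ensure that a block observed twice is unlikely to be rough.

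\begin{lemma}\label{lem:member}
For a constant $A$ depending only on $\alpha$, we have $P_\mu\in\cP(\alpha,A)$ with probability at least $7/8$.
\end{lemma}

\subsection{Analysis of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The statements on regret follow by letting $\hat x$ be a uniformly chosen past arm. For part 1, take $\Xi$ trivial in Lemma \ref{lem:reduce}. An arm lies in at most one $U_k$, so $\sum_{i,k}h_{i,k}\le TA\rho^\alpha$, and $\rho=cT^{-1/(d_z+\alpha)}$ is admissible. This also gives part 2 when $d_z\ge1$ or $\alpha=2$. In the remaining case we use the construction above.

\emph{The noise sequence.} Given $\mu$, draw $\nu\sim\mathrm{Poisson}(2T|\mu|)$ and then $W_1,\dots,W_\nu$ independently from $P_\mu$. If $\nu<T$, which has probability at most $2/T$, append draws from $\mu_0/|\mu_0|$. Let $\Xi$ record $\nu$ and, for every draw, the block containing it or the fact that it is in the background. Let $n_B$ be the number of draws in $B$.

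The likelihood of $\Xi$ factors over blocks and does not involve the signs. So the blocks are independent given $\Xi$, and the odds that a block $B$ of scale $s$ is rough are
\[
o_B=\frac{1-q}{q}\,e^{2-2\zeta_s}\zeta_s^{n_B}.
\]
Put $\delta_s=\zeta_s^2/q=\ell^2q(s/u)^{2\alpha}$. Since $\zeta_s\le1/32$,
\begin{equation}\label{eq:odds}
n_B^2(3/2)^{n_B}o_B\le C\delta_s\qquad\text{whenever }n_B\ge2 .
\end{equation}

\emph{One round.} Suppose that $W_i$ is in $B$ and that the earlier noise values in $B$ are $w_1,\dots,w_l$, where $l<n_B$. By Bayes' rule, the conditional density of $W_i$ is $g_B(w)(1+\chi(w;w_1,\dots,w_l))$, where
\[
\chi(w;w_1,\dots,w_l)=\frac{o_B\,\E_\sigma\big[\Phi_B(w)\prod_{j}(1+\Phi_B(w_j))\big]}{1+o_B\,\E_\sigma\prod_j(1+\Phi_B(w_j))}.
\]
We use this formula for all real arguments. We have $|\chi|\le1/2$, and $\chi=0$ unless $w$ shares a cell with some $w_j$. In particular $\chi\equiv0$ if $l=0$. Moreover $|\chi|\le o_B(3/2)^l$, and by differentiation $\chi$ is $Co_B(l+1)(3/2)^l/s$-Lipschitz in all its arguments jointly, in the sup norm.

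Fix the history and subtract $f_0(X_j)$ from each $Y_j$. Passing from $\Pr_0$ to $\Pr_k$ shifts the argument of $g_B$, and each argument of $\chi$, by at most $\rho$. By \eqref{eq:odds}, this changes $\chi$ by at most $C\delta_s\min(1,\rho/s)/n_B$, on a set of values of $w$ of length at most $2ls$. Using $g_B\le C/u$, \eqref{eq:basic} and the triangle inequality, we obtain
\[
h_{i,k}\le C\frac{\rho^2}{u^2}+C\delta_s^2\,\frac su\min\Big(1,\frac\rho s\Big)^2 .
\]
Let $\xi=\min(2,1+4\alpha)$. Then $(s/u)^{1+4\alpha}\min(1,\rho/s)^2\le(\rho/u)^\xi\le\lambda^{-\xi}$. The definition of $\beta$ gives $2(3-\beta)-\xi=-2$. So \eqref{eq:param} yields
\[
h_{i,k}\le C\lambda^{-2}+C\ell^4q^2\lambda^{-\xi}\le C\lambda^{-2}.
\]

\emph{Summing over rounds.} We have $h_{i,k}=0$ unless the learner played in $U_k$ in some round $j\le i$ whose noise lies in $B$. However the learner adapts, this holds for at most $n_B$ values of $k$. There are at most $1/u$ blocks, and $\E n_B^2\le C(q+\zeta_s)\le C\ell q$. So the rounds with noise in a block contribute at most $C\ell Tu^\alpha\lambda^{-2}$ in expectation.

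A background round contributes for at most one $k$, and by \eqref{eq:basic} it contributes at most $C(\rho^2u^{\alpha-2}+T^{-2})$. By \eqref{eq:param},
\[
\E_0\sum_{i,k}h_{i,k}\le C\ell\,Tu^\alpha\lambda^{-2}+C/T\le C\ell\varepsilon\rho^{-d_z}+C/T\le2^{-11}N .
\]
By Lemma \ref{lem:reduce}, the event $\Delta_{\hat x}\ge\rho$ has probability at least $1/2$ on average over $k$ and $\mu$. Removing the events $P_\mu\notin\cP(\alpha,A)$ and $\nu<T$ leaves probability at least $1/4$. Given $\mu$ and $\nu\ge T$, the noise is i.i.d.\ with law $P_\mu$. Hence some admissible pair $(f_k,P_\mu)$ has $\E\Delta_{\hat x}\ge\rho/4$.
\end{proof}

\section{The LiN-Probe Algorithm}\label{sec:alg}

Lipschitz Narrowing with Probes (LiN-Probe) learns from one reference arm a large collection of test functions, called probes, and uses them to rule out values of $f(x)-f(x_0)$. The comparison is a sign test, which is valid for every probe and every noise law. The algorithm can therefore double its sample size until its confidence sets are small, and it never needs to estimate $\alpha$.

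\begin{algorithm}[ht]
\caption{LiN-Probe}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input.} The space $\X$ and the horizon $T$. Set $\A=\X$.
\FOR{$r=1/2,1/4,\dots,1/M$}
\STATE Choose a maximal $\cZ\subseteq\A$ with pairwise distances greater than $r$, and choose $x_0\in\cZ$.
\STATE For $m=1,2,4,\dots$: train at $x_0$ with $n=|\cZ|m$, draw reference groups of size $m$, and compare each $x\in\cZ$ to obtain $\cC_x$. Stop once every $\cC_x$ is nonempty with diameter at most $2r$. Let $\hat\theta_x$ be the midpoint of the range of $\cC_x$.\label{line:est}
\STATE Replace $\A$ by the union of the closed $r$-balls around those $x\in\cZ$ with $\hat\theta_x\ge\max_{x'\in\cZ}\hat\theta_{x'}-4r$.
\ENDFOR
\STATE Play any remaining rounds in $\A$. Whenever the budget runs out, stop and output any $\hat x\in\A$.
\end{algorithmic}
\end{algorithm}

\subsection{Notations and Conventions}

Let $M$ be the least dyadic number with $M\ge T^2$. Let $\G=M^{-3}\mathbb Z$, and let $L=\lceil C_0\log M\rceil$ for a large absolute constant $C_0$. A \emph{scale} is now a dyadic number in $[1/M,2]$. Let $K_s(y)=e^{-|y|/s}/(2s)$ be the Laplace kernel. For $|t|\le s$,
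\begin{equation}\label{eq:kernel}
|K_s(y-t)-K_s(y)|\le2(|t|/s)K_s(y).
\end{equation}

\textbf{Training.} One repetition draws two samples of size $n$ from $x_0$. Let $\hat p_s$ and $\check p_s$ be the convolutions of $K_s$ with their empirical measures, and let $\hat v_{s,t}=\hat p_s(\cdot-t)-\hat p_s$. The \emph{score probes} and \emph{collision probes} of scale $s$ are, respectively,
\[
\one_J\,\frac{\hat v_{s,t}}{\hat p_s}\qquad\text{and}\qquad\frac{\hat v_{s,t}}{w_{u,b}},\quad\text{where }w_{u,b}=\frac1{nb}+\sum_{u\le a\le b}\check p_a .
\]
Here $u\le b$ are scales, $t\in\G$ satisfies $|t|\le s$, and $J$ is an interval with endpoints in $\G\cap[-M,M]$. Training performs $L$ independent repetitions and keeps all the probes. Their number is polynomial in $M$.

\textbf{Comparing.} The reference groups are $L$ fresh groups of $m$ observations from $x_0$. To compare $x$, draw $L$ groups of $m$ observations from $x$ and pair them with the reference groups. For each scale $s$, make a copy of every observation with an independent $K_s$-distributed variable added. Let $(Y_j)$ and $(Z_j)$ be the copies at scale $s$ of a pair of groups, from $x$ and $x_0$ respectively. For a probe $\psi$ of scale $s$, this pair \emph{votes against} $\theta$ if
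\[
\sum_{j\le m}\psi(Y_j-\theta)>\sum_{j\le m}\psi(Z_j).
\]
The set $\cC_x$ consists of those $\theta\in\G\cap[-1,1]$ against which every probe has a vote share below $3/4$.

\textbf{Population quantities.} In the analysis we translate observations and probes so that $f(x_0)=0$. Put
\[
p_s=K_s*P,\qquad v_{s,t}=p_s(\cdot-t)-p_s,\qquad D_{s,J}(t)=\int_J\frac{v_{s,t}^2}{p_s}.
\]
By \eqref{eq:kernel} and $K_s\le1/(2s)$, for $|t|\le s$ we have the pointwise bounds
\begin{equation}\label{eq:var}
|v_{s,t}|\le\frac{2|t|}sp_s,\qquad \operatorname{Var}\hat p_s\le\frac{p_s}{2ns},\qquad\operatorname{Var}\hat v_{s,t}\le\frac{2t^2p_s}{ns^3}.
\end{equation}
A probe $\psi$ of scale $s\ge|t|$ \emph{$m$-separates} $t$ if
\[
\int\psi v_{s,t}>0\qquad\text{and}\qquad m\Big(\int\psi v_{s,t}\Big)^2\ge64\int\psi^2p_s .
\]
The pair $(m,n)$ is \emph{sufficient} for $t$ if one training repetition produces such a probe with probability at least $1/4$.

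\subsection{Analysis of LiN-Probe}

The first lemma reduces the analysis to finding sufficient pairs.

\begin{lemma}\label{lem:narrow}
For every law $P$, the following hold with probability at least $1-2/M$. The phase with radius $r$ starts with $\A\subseteq\{\Delta\le18r\}$ and ends with $\A\subseteq\{\Delta\le9r\}$. If $m\ge1$ is dyadic and $(m,|\cZ|m)$ is sufficient for all $t\in\G$ with $r\le|t|\le2$, then this phase uses at most $8L|\cZ|m$ pulls.
\end{lemma}

In the next three lemmas, $m\le n$, and $t\in\G$ satisfies $1/M\le|t|\le2$.

\begin{lemma}[Score probes]\label{lem:score}
Let $P$ be any law, $s\ge|t|$ a scale, and $J\subseteq[-T,T]$ an interval. If $mD_{s,J}(t)\ge576$ and $nD_{s,J}(t)\ge128\,t^2|J|/s^3$, then $(m,n)$ is sufficient for $t$.
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose that $h_P(y)\le a_2|y|^\alpha$ for all $y$ and $h_P(y)\ge a_1|y|^\alpha$ for $|y|\le y_0$. Then $H^2(P,p_s)\le2a_2s^\alpha$, and
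\[
D_{s,\R}(t)\ge c\,a_2t^2s^{\alpha-2}\qquad\text{for }|t|\le s\le cy_0,
\]
where $c$ depends only on $\alpha$ and $a_2/a_1$. If $P\in\cP(\alpha,A)$, then $D_{s,[-4,4]}(t)\ge ct^2s^{\alpha-2}$ for all $|t|\le s\le2$.
\end{lemma}

Together, these two lemmas say that score probes exploit any scale $s$ with $ns^{1+\alpha}\ge C$. This is optimal for $\alpha\ge1/4$. For smaller $\alpha$ we must also use scales at which the density cannot be learned.

\begin{lemma}[Collision probes]\label{lem:collision}
Let $P\in\cP(\alpha,A)$ with $\alpha\le1$. Let $u\ge|t|$ be a scale with $nu^{1+\alpha}\le1$. Then $(m,n)$ is sufficient for $t$ provided that
\[
m\min\big\{t^2u^{\alpha-2},\ n^2|t|^{1+4\alpha}u^{1-\alpha}\big\}\ge CL^7 .
\]
\end{lemma}

The proof is a dichotomy. Near-coincidences at distance $|t|$ between training and test observations reveal the shift, unless the density has tall narrow peaks that create too many accidental coincidences. In that case the slopes of those peaks reveal the shift at a coarser scale.

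\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider a phase with $N=|\cZ|$ and a shift $t$. The conditions below depend only on $|t|$, so take $t>0$. Let $\lambda=\max\{1,1/(Nt)\}^{1/\beta}$, and let $u\le2$ be the least dyadic number with $u\ge t\lambda$. We claim that $(m,n)$, with $n=Nm$, is sufficient for $t$ whenever
\begin{equation}\label{eq:m}
m\ge C_1L^7t^{-\alpha}\lambda^{2-\alpha}
\end{equation}
for a large constant $C_1$. Note that \eqref{eq:m} gives $mt^2u^{\alpha-2}\ge C_1L^7/4$.

\textbf{Case I:} $nu^{1+\alpha}>1$. Let $s=\min(C_2u,2)$ for a large dyadic constant $C_2$, chosen before $C_1$. Then $ns^{1+\alpha}$ and $mt^2s^{\alpha-2}$ are both as large as needed, and Lemmas \ref{lem:score} and \ref{lem:smooth} apply.

\textbf{Case II:} $nu^{1+\alpha}\le1$. Since $nu^{1+\alpha}\ge C_1Nt\lambda^3$, we must have $Nt<1$ and $\beta>3$. Thus $\alpha<1/4$ and $2\beta=7-4\alpha$. Therefore
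\[
mn^2t^{1+4\alpha}u^{1-\alpha}\ge(C_1L^7)^3(Nt)^2\lambda^{7-4\alpha}=(C_1L^7)^3,
\]
and Lemma \ref{lem:collision} applies. This proves the claim.

The right side of \eqref{eq:m} decreases in $t$. Put $\pi=(2-\alpha)/\beta<1$. On the event of Lemma \ref{lem:narrow} we have $N\le\kappa r^{-d_z}$, so the phase with radius $r$ uses at most
\[
CL^8r^{-\alpha}\max\{N,\ N^{1-\pi}r^{-\pi}\}\le CL^8r^{-\gamma}
\]
pulls. Since $\gamma\ge\alpha+\pi>1/2$, the number $\rho=T^{-1/\gamma}$ is at least $1/M$. Hence
\[
R(T)\le18T\rho+CL^8\sum_{\rho\le r\le1/2}r^{1-\gamma}\le CL^9\,T^{(1-1/\gamma)_+}.
\]
All phases with $r\ge C(L^8/T)^{1/\gamma}$ finish within the budget, which bounds $\Delta_{\hat x}$. The failure event adds at most $2T/M$ and $2/M$ to the two expectations.

If $P$ is known, enlarge $M$ so that also $M\ge T^{2/\alpha}$. In place of training, use as probes the translates of $v_{s,t}/p_s$ by all points of $\G\cap[0,1]$. In the rounding step of the proof of Lemma \ref{lem:narrow}, round $f(x_0)$ to $\G$ as well. Then one translate is correctly centered, and it $m$-separates $t$ once $mD_{s,\R}(t)\ge64$. With $|t|\le s<2|t|$, Lemma \ref{lem:smooth} shows that $m\ge C|t|^{-\alpha}$ is enough. A phase now uses at most $CLr^{-d_z-\alpha}$ pulls, and we conclude as before.
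\end{proof}

The same algorithm handles unbounded noise, and it pays no polynomial price when the information is concentrated at an edge.

\begin{proposition}\label{prop:edge}
Let $f\in\F(d_z,\kappa)$. With $C$ also depending on $P$ and $\omega$, LiN-Probe satisfies $\E R(T)\le CT(\log T/T)^{1/(d_z+\omega)}$ in each of the following cases.
\begin{enumerate}
\item $P$ is any law on $\R$, and $\omega=2$.
\item The support of $P$ has a finite right endpoint $z$, we have $P([z-y,z])\ge cy^\omega$ for $0<y\le2$, and $\omega\ge0$ satisfies $d_z+\omega>1$.
\end{enumerate}
\end{proposition}

The noise considered in \cite{HFW} satisfies the edge condition with $\omega=1$.

\begin{proof}
In case 1 take $s=2$ and $J=[0,b]$, where $b>0$ satisfies $p_2(b)\le p_2(0)/(2e^2)$. Since $\log p_2$ is $\frac12$-Lipschitz,
\[
\sqrt{D_{2,J}(t)}\ge\Big|\int_Jv_{2,t}\Big|=\Big|\int_{-t}^0p_2-\int_{b-t}^bp_2\Big|\ge\frac{p_2(0)}{2e}|t| .
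\]
In case 2 take $|t|\le s<2|t|$ and $J=[z+s,z+2s]$. On $J$ we have $v_{s,t}=(e^{t/s}-1)p_s$, so $D_{s,J}(t)\ge cP([z-s,z])\ge c|t|^\omega$.

In both cases $t^2|J|/s^3\le C$. By Lemmas \ref{lem:narrow} and \ref{lem:score}, a phase uses at most $CLr^{-d_z-\omega}$ pulls. So $R(T)\le18T\rho+CL\rho^{1-d_z-\omega}$, and we take $\rho=(L/T)^{1/(d_z+\omega)}$.
\end{proof}

\subsection{LiN-Probe with Path Tracking}

For an arbitrary law, the probes may detect only small shifts, and $\cC_x$ may contain distant false values. The learner can avoid these by walking to $x$ in small steps, because $f$ is Lipschitz. Each step is measured against the same reference arm, so the errors do not accumulate.

Fix $x_0\in[0,1]^d$, a small dyadic constant $c_d$ and a large constant $C_d$. The algorithm has two stages.

\textbf{Calibration.} Go through the dyadic $\rho\in[T^{-1/d}/2,1]$ in increasing order. Put
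\[
s=c_d\rho,\qquad m=\lceil C_dT\rho^d\rceil,\qquad n=\lceil C_dLT\rho\rceil,
\]
and add an independent $\Nor(0,\rho^2)$ variable to each observation. Train at $x_0$, draw reference groups, and compare $x_0$ itself. \emph{Accept} $\rho$ if, against each $\theta\in\G$ with $s/4\le|\theta|\le s$, some probe has vote share at least $7/8$. Stop at the first accepted $\rho$, and keep its parameters, Gaussian perturbation, probes and reference groups from then on. If none is accepted, play arbitrarily.

\textbf{Tracking.} Run the phases of Algorithm \ref{alg:main} with $r\ge\rho$, keeping $x_0$ fixed and replacing line \ref{line:est} as follows. Each $x\in\cZ$ is within $2r$ of a center that survived the previous phase. In the first phase, use $x_0$ as this center, with $\hat\theta_{x_0}=0$. Walk from the center to $x$ along a segment, in steps of length $s/8$ (the last may be shorter). At each new point $y$, compare $y$ and let $\hat\theta_y$ be the element of $\cC_y$ nearest to the preceding estimate (arbitrary if $\cC_y$ is empty).

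\begin{proof}[Proof of Theorem \ref{thm:every}]
By minimality of $\rho_T$,
\begin{equation}\label{eq:minimal}
I(\rho_T/2)<2^{d+2}/(T\rho_T^{d+2})\le2^{d+2}I(\rho_T).
\end{equation}
By \eqref{eq:basic}, $h_{P'}(y)\le y^2I(\rho_T/2)/4$. The lower bound thus follows from Lemma \ref{lem:reduce} with $d_z=d$, $\rho=c\rho_T$ and $\Xi$ trivial.

For the upper bound we use the rounding and the good event from the proof of Lemma \ref{lem:narrow}. Each $f(x)-f(x_0)$ is replaced by its nearest grid point $\bar\theta_x$, every vote share is within $1/16$ of its mean given the probe, and training succeeds for every sufficient pair. Reusing the reference groups is harmless. Indeed, the vote share against $\bar\theta_x-t$ is a function of $t$, the probe and the noise variables, and does not depend on $x$. So the union bound can be taken over $\rho$, $t$, the probe and the index of the comparison.

\emph{Some $\rho\le\rho_T$ is accepted.} Consider $\rho=\rho_T$ if the noise law is $P$, and $\rho=\rho_T/2$ if it is $P'$. The perturbed noise then has the density $g$ of $P*\Nor(0,\sigma^2)$, with $\rho_T/\sqrt2\le\sigma\le\rho_T$. It can be written as $V+\tau Z$, where $V\sim P'$, $Z$ is an independent standard normal, and $\tau\ge\rho_T/2$. If $S$ is the score function of $P'$, then $g''/g$ is the conditional expectation of $-S(V)Z/\tau$ given $V+\tau Z$. Hence $\int g''^2/g\le I(\rho_T/2)/\tau^2$.

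Integration by parts gives $\int g'^2g''/g^2=\frac23\int g'^4/g^3$. The boundary terms vanish because $g'/g$ grows at most linearly. With \eqref{eq:minimal},
\[
\|(\sqrt g)''\|_2^2=\frac14\int\frac{g''^2}g-\frac5{48}\int\frac{g'^4}{g^3}\le\frac{CI(\sigma)}{\rho^2}.
\]
Since $\|(\sqrt g)'\|_2^2=I(\sigma)/4$, Taylor's formula in $L^2$ gives $h_g(y)\ge y^2I(\sigma)/16$ for $|y|\le c\rho$. Also $h_g(y)\le y^2I(\sigma)/4$ for all $y$. If $c_d$ is small, Lemma \ref{lem:smooth} applied to $g$ gives
\[
D_{s,\R}(t)\ge ct^2I(\sigma)\ge c/(T\rho^d)\qquad\text{for }s/4\le|t|\le s .
\]
By \eqref{eq:var}, restricting to $J=[-L,L]$ loses at most $Ce^{-L/2}$, which is negligible. Since $d\ge2$, we have $\rho^{1-d}\ge1/\rho$, and Lemma \ref{lem:score} shows that $(m,n)$ is sufficient for all these $t$ when $C_d$ is large. A separating probe has mean vote share at least $15/16$. So this $\rho$ is accepted if it is reached and completed. Calibration costs at most $CL^2T\rho_T$ in regret.

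\emph{Tracking is correct.} Let $\rho$ be accepted. For each $t\in\G$ with $s/4\le|t|\le s$, some probe has mean vote share at least $13/16$. Hence every later set $\cC_y$ contains no point at distance between $s/4$ and $s$ from $\bar\theta_y$. It does contain $\bar\theta_y$.

Suppose the preceding estimate has error less than $s/4$. Then it is within $s/2$ of $\bar\theta_y$, so $|\hat\theta_y-\bar\theta_y|\le s$, and therefore $|\hat\theta_y-\bar\theta_y|<s/4$. By induction all estimates have this accuracy, and the narrowing argument of Lemma \ref{lem:narrow} applies.

\emph{Regret.} The phase with radius $r$ has at most $Cr^{-d}$ paths. Each lies in $\A$ and has at most $Cr/\rho$ steps, and each step takes $Lm\le CLT\rho^d$ pulls. The regret after calibration is at most
\[
CLT\rho^{d-1}\sum_{\rho\le r\le1/2}r^{2-d}+CT\rho\le CL^2T\rho_T .\qedhere
\]
\end{proof}

\section{Conclusion}

The improved regret found by Han, Feng and Wang is one case of a general law: the exponent is set by how quickly the noise separates from its translates. A learner can exploit this without knowing the noise, at no polynomial cost when $d_z\ge1$ and at the cost given by \eqref{eq:gamma} otherwise. We have not optimized logarithmic factors or running time, and we do not match the $O(\log\log T)$ batches of BLiN-MOS. The analogue of Theorem \ref{thm:every} for $d=1$ remains open.

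\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Choose a compact $E\subseteq[0,1]^d$ whose $r$-packing numbers are of order $r^{-d_z}$. A point, the whole cube, or a product of Cantor sets will do. Put $f_0(x)=\frac12-\frac12(\operatorname{dist}(x,E)-20\rho)_+$. The set $\{f_0=1/2\}$ contains $E$ and a segment of length $20\rho$. So it contains $N\ge\max(4,c\rho^{-d_z})$ points $z_k$ at mutual distances at least $4\rho$. Let $U_k$ be the open ball of radius $2\rho$ around $z_k$, and let
\[
f_k(x)=f_0(x)+(\rho-\|x-z_k\|/2)_+ .
\]
This function is $1$-Lipschitz, and $\Delta\ge\rho$ outside $U_k$. If $18r<\rho$, then $\{\Delta\le18r\}$ lies within $36r$ of $z_k$. Otherwise it lies within $20\rho+36r\le396r$ of $E$. In both cases $N_r\le Cr^{-d_z}$.

Let $\epsilon=2^{-8}$. Let $Q_k$ be the law that follows the kernel of $\Pr_k$ in round $i$ if $\sum_{j\le i}h_{j,k}\le\epsilon$, and that of $\Pr_0$ otherwise. This rule depends only on the past. Along every history, the product of the one-step Hellinger affinities between $\Pr_0$ and $Q_k$ is at least $1-\epsilon/2$. By backward induction, so is the affinity of the joint laws. Hence $\mathrm{TV}(\Pr_0,Q_k)\le\sqrt\epsilon$. The laws $Q_k$ and $\Pr_k$ agree on $\{\sum_ih_{i,k}\le\epsilon\}$, so Markov's inequality gives
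\[
\mathrm{TV}(\Pr_0,\Pr_k)\le2\sqrt\epsilon+\epsilon^{-1}\E_0\sum_ih_{i,k}.
\]
The average over $k$ is at most $1/4$. Thus $N^{-1}\sum_k\Pr_k(\hat x\in U_k)\le1/N+1/4\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:member}]
By Markov's inequality, with probability at least $7/8$ there are at most $8q/u\le1/(4\ell u)$ decoys. Assume this. The decoys then have total mass at most $8u^\alpha$. A rough block of scale $s$ has mass $\ell us^\alpha$, so the rough blocks of scale $s$ have total mass in $[s^\alpha/4,s^\alpha]$. In particular $1\le|\mu|\le C$. By \eqref{eq:basic}, subadditivity and $0<\alpha<2$,
\[
h_\mu(t)\le C\sum_{s\le1}s^\alpha\min(1,t^2/s^2)\le C|t|^\alpha .
\]

For the lower bound let $0<t\le1/4$, and choose a dyadic $s\le1$ with $s/8<t\le s/4$. If $s\notin\mathcal S$, the shift moves $[-s,-7s/8]$ into $(-7s/8,-5s/8]$, where $\mu$ vanishes. So $h_\mu(t)\ge s^\alpha$.

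If $s\in\mathcal S$, consider a cell $[a,a+s)$ of a rough block of scale $s$. On $[a+t,a+t+s/8]$ the density of $\mu$ is constant, while that of its translate is the same constant times $1+\sigma_a\phi((w-a-t)/s)$. So each cell contributes a fixed fraction of its mass, and $h_\mu(t)\ge cs^\alpha$.

Finally, for $1/4<t\le2$ we have $81h_{P_\mu}(t)\ge h_{P_\mu}(9t)=2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:narrow}]
\emph{Rounding.} Let $\bar\theta_x$ be a point of $\G$ nearest to $\theta_x=f(x)-f(x_0)$. Comparisons use only the perturbed copies of an observation, and $\mathrm{TV}(K_s,K_s(\cdot-y))\le|y|/(2s)$. So replacing $\theta_x$ by $\bar\theta_x$ in all comparisons changes the law of the run by at most $T\sum_sM^{-3}/(2s)\le1/M$ in total variation. We analyze the rounded run.

\emph{The good event.} Given a probe of scale $s$, the $L$ votes against $\theta=\bar\theta_x-t$ are i.i.d. Each compares a sample from $p_s(\cdot-t)$ with a sample from $p_s$. If $t=0$, a vote has probability at most $1/2$, by symmetry. If the probe $m$-separates $t$, the difference of the two sums has mean $m\int\psi v_{s,t}$ and variance at most $4m\int\psi^2p_s$. A vote then has probability at least $15/16$, by Chebyshev's inequality.

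By Hoeffding's inequality, a vote share deviates from its mean by more than $1/16$ with probability at most $2e^{-L/128}$. If $(m,n)$ is sufficient for $t$, training fails to produce a separating probe with probability at most $(3/4)^L$. There are polynomially many events of these two kinds. For large $C_0$, none occurs with probability at least $1-1/M$.

On this event $\bar\theta_x\in\cC_x$ always holds. Once $m$ is as in the statement, every $\cC_x$ lies within $r$ of $\bar\theta_x$, and the loop stops. The attempt with parameter $m$ uses at most $4L|\cZ|m$ pulls, which gives the bound on the length of the phase.

\emph{Narrowing.} The estimates satisfy $|\hat\theta_x-\theta_x|\le3r/2$. Suppose that a maximizer $x^*$ is in $\A$, and let $x'\in\cZ$ be within $r$ of it. Then $\hat\theta_{x'}\ge\hat\theta_x-4r$ for all $x\in\cZ$, so $x^*$ stays in $\A$. A surviving center $x$ has $\theta_x\ge\theta_{x'}-7r$, hence $\Delta_x\le8r$. So the new set $\A$ lies in $\{\Delta\le9r\}$, and induction completes the proof.
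\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Enlarge $J$ by at most $2M^{-3}$ to a window available to the algorithm, and write $D=D_{s,J}(t)$ for the enlarged window. Since $nD\ge576$, we still have $nD\ge64t^2|J|/s^3$. Drop the subscripts and put $\psi=\one_J\hat v/\hat p$ and $\psi_0=\one_Jv/p$. By \eqref{eq:kernel}, $|\psi|\le2|t|/s$. On $J$,
\[
p\,(\psi-\psi_0)=\psi\,(p-\hat p)+(\hat v-v).
\]
So \eqref{eq:var} gives $\E\int(\psi-\psi_0)^2p\le8t^2|J|/(ns^3)\le D/8$. With probability at least $1/2$ the integral is at most $D/4$. Since $\int\psi_0^2p=D$, the Cauchy--Schwarz inequality then gives $\int\psi v\ge D/2$ and $\int\psi^2p\le9D/4$. Hence $\psi$ $m$-separates $t$ when $mD\ge576$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
By convexity, $H^2(P,p_s)\le\int h_P(y)K_s(y)\,dy\le2a_2s^\alpha$. Let $\Lambda=(32a_2/a_1)^{1/\alpha}$. For $\Lambda s\le y\le y_0$, the triangle inequality gives
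\[
\sqrt{h_{p_s}(y)}\ge\sqrt{32a_2s^\alpha}-2\sqrt{2a_2s^\alpha}=\sqrt{8a_2s^\alpha}.
\]
Suppose $(\Lambda+1)s\le y_0$, and take $k=\lceil\Lambda s/|t|\rceil\le(\Lambda+1)s/|t|$. Then
\[
D_{s,\R}(t)\ge h_{p_s}(t)\ge k^{-2}h_{p_s}(kt)\ge ca_2t^2s^{\alpha-2}.
\]

Now let $P\in\cP(\alpha,A)$. By \eqref{eq:var}, the complement of $[-4,4]$ contributes at most $4(t/s)^2e^{-3/s}$. This proves the last claim for $s$ below a constant. For the remaining $s\le2$, use the interval $[3,4]$, on which $v_{s,t}=(e^{t/s}-1)p_s$ and $p_s\ge e^{-5/s}/(2s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collision}]
By reflection we may assume $t>0$. Let $s_1$ be the least scale with $s_1\ge t$. Let $b\in[u,1]$ be the largest scale with $nb^{1+\alpha}\le1$. Put
\[
\eta=\frac1{nb}\in[b^\alpha,4b^\alpha],\qquad \Gamma=(b/u)^{1-\alpha}\ge1,\qquad w=w_{u,b}\ge\eta .
\]
The function $\log w$ is $(1/u)$-Lipschitz. For scales $s\in[s_1,u]$ write $v_s=v_{s,t}$ and
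\[
E_s=\int v_s^2/w,\qquad F_s=\int p_s^2/w^2 .
\]
These depend only on the second training sample. We use repeatedly that there are at most $L$ scales, and that $H^2(p_a,p_{a'})\le C\max(a,a')^\alpha$ by Lemma \ref{lem:smooth}.

\textbf{Step 1: the weight dominates the learnable part of the density.} For a mean of $n$ independent copies of $V\ge0$, the probability of falling below $\E V/2$ is at most $\exp(-n(\E V)^2/(8\E V^2))$. Hence $\Pr(\check p_a(x)<p_a(x)/2)\le e^{-nap_a(x)/4}$. So $p_a(x)\le2\check p_a(x)+L/(na)$ fails with probability at most $e^{-L/4}$.

Take a union bound over the scales $a\in[u,b]$ and the points $x\in a\mathbb Z\cap[-1,1]$. The logarithms of $p_a$ and $\check p_a$ are $(1/a)$-Lipschitz, and outside $[-1,1]$ the two functions decay at exactly the same rate. Thus, with probability at least $3/4$,
\begin{equation}\label{eq:dom}
p_a\le C\big(w+L/(na)\big)\quad\text{on }\R,\text{ for all scales }a\in[u,b].
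\end{equation}
Assume \eqref{eq:dom}. We have $1/(na)=\eta b/a$, and $p_s\le(u/s)p_u$ for $s\le u$. Therefore
\begin{equation}\label{eq:sup}
p_s/w\le CLb/s\qquad\text{for all scales }s\le b .
\end{equation}

\textbf{Step 2: $F_u\le CL^5\Gamma$.} Let $d_a=(\sqrt{p_a}-\sqrt{p_{2a}})_+$, so that $\sqrt{p_u}\le\sqrt{p_b}+\sum_{u\le a<b}d_a$. Since $d_a^2\le p_a$, \eqref{eq:dom} gives $d_a^4\le Cw^2+CLd_a^2/(na)$. With \eqref{eq:sup} at scale $b$ and H\"older's inequality,
\[
\frac{p_u^2}{w^2}\le CL^3\Big(L^2+\sum_{u\le a<b}\frac{Ld_a^2}{na\eta^2}\Big).
\]
Integrate over $[-2,2]$, using $\int d_a^2\le Ca^\alpha$ and $a^{\alpha-1}/(n\eta^2)\le u^{\alpha-1}b/\eta\le\Gamma$. The rest of the line contributes at most $e^{-2/u}/(4u\eta^2)\le C$, because $\eta\ge u^\alpha$.

\textbf{Step 3: the signal at the finest scale.} Write $p=p_{s_1}$, $v=v_{s_1}$, $J=[-4,4]$ and $D=\int_Jv^2/p$. Lemma \ref{lem:smooth} gives $D\ge ct^\alpha$. By Cauchy--Schwarz, $D^2\le E_{s_1}\int_Jv^2w/p^2$. Moreover $v^2/p^2\le4$ and
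\[
\E w\le\eta+2Lp+2\sum_{u\le a\le b}(\sqrt{p_a}-\sqrt p)^2 .
\]
So $\E\int_Jv^2w/p^2\le CL(D+\eta)$. Since $t^\alpha\le\eta$, Markov's inequality shows that, with probability at least $3/4$,
\begin{equation}\label{eq:signal}
E_{s_1}\ge\frac{cD^2}{L(D+\eta)}\ge\frac{c\,t^{2\alpha}}{L\eta}.
\end{equation}
With probability at least $1/2$, both \eqref{eq:dom} and \eqref{eq:signal} hold. Fix a second sample for which they do.

\textbf{Step 4: a criterion for separation.} Let $\psi=\hat v_{s,t}/w$, and take expectations over the first sample. Then $\E\int\psi v_s=E_s$. By \eqref{eq:var} and \eqref{eq:sup},
\[
\E\int\psi^2p_s\le V_s:=\int\frac{v_s^2p_s}{w^2}+\frac{2t^2F_s}{ns^3}\le\frac{CLb}sE_s+\frac{2t^2F_s}{ns^3}.
\]
By \eqref{eq:kernel} and Jensen's inequality, with $W\sim P$,
\[
\operatorname{Var}\int\psi v_s\le\frac4n\,\E\Big(\int\frac{|v_s|}wK_s(\cdot-W)\Big)^2\le\frac{4V_s}n .
\]
Suppose $mE_s^2\ge1024V_s$. As $n\ge m$, the inequalities of Chebyshev and Markov give $\int\psi v_s\ge E_s/2$ and $\int\psi^2p_s\le4V_s$ with probability at least $1/2$. In that case $\psi$ $m$-separates $t$. It therefore suffices to find a scale $s\in[s_1,u]$ with $mQ_s\ge C$, where
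\[
Q_s=\min\Big\{\frac{sE_s}{Lb},\ \frac{ns^3E_s^2}{t^2F_s}\Big\}.
\]
The scale may depend on $w$, since the algorithm keeps all probes.

\textbf{Step 5: the dichotomy.} Let $F=\max_{s_1\le s\le u}F_s$, and let $C_3$ be a large constant.

\emph{Case I: $F\le C_3L^5\Gamma$.} Take $s=s_1$. By \eqref{eq:signal} and $\eta^2\Gamma\le4u^{\alpha-1}/n$,
\[
Q_{s_1}\ge cL^{-7}\min\{nt^{1+2\alpha},\ n^2t^{1+4\alpha}u^{1-\alpha}\}=cL^{-7}n^2t^{1+4\alpha}u^{1-\alpha}.
\]
The equality holds because $nt^{2\alpha}u^{1-\alpha}\le nu^{1+\alpha}\le1$.

\emph{Case II: $F>C_3L^5\Gamma$.} Let $\tilde p_s=t^{-1}\int_0^tp_s(\cdot-y)\,dy$. Then $\tilde p_s'=-v_s/t$ and $e^{-1}\le\tilde p_s/p_s\le e$. The Fourier transform of $K_s$ is $(1+s^2\xi^2)^{-1}$, so $K_s-K_{2s}=-3s^2K_{2s}'*K_s'$. Since $|K_{2s}'|=K_{2s}/(2s)$,
\[
|\tilde p_s-\tilde p_{2s}|\le\frac{3s}{2t}\,K_{2s}*|v_s| .
\]
For $s\le u/4$ we have $\int K_{2s}(y)e^{|y|/u}dy\le2$. As $\log w$ is $(1/u)$-Lipschitz, Young's inequality gives
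\[
\|(\tilde p_s-\tilde p_{2s})/w\|_2\le\frac{3s}t\|v_s/w\|_2\le\frac{3s}t\sqrt{E_s/\eta}.
\]
Telescoping up to scale $u/2$ and using $p_{u/2}\le2p_u$, we get
\[
\sqrt F\le C\sqrt{F_u}+C\sum_{s_1\le s\le u/4}\frac st\sqrt{E_s/\eta}.
\]
By Step 2, the first term is at most $\sqrt F/2$ when $C_3$ is large. So some $s\le u/4$ has $E_s\ge c\eta Ft^2/(Ls)^2$. For this scale, $F_s\le F$ and $n\eta=1/b$ give
\[
Q_s\ge\frac{c\,\eta Ft^2}{L^4sb}\ge\frac{c\,t^2u^{\alpha-1}}{L^4s}\ge cL^{-4}t^2u^{\alpha-2},
\]
where we used $\eta F/b\ge b^{\alpha-1}\Gamma=u^{\alpha-1}$.

In both cases the hypothesis of the lemma gives $mQ_s\ge C$. A separating probe is thus produced with probability at least $\frac12\cdot\frac12=\frac14$.
\end{proof}

\end{document}
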